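# An Inverse-Ackermann Barrier for Online Metric Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online metric assignment problem, clients arrive one at a time and must be kept matched to distinct servers. Earlier clients may be reassigned. This paper shows that no algorithm achieves both a constant competitive ratio and a constant amortized number of reassignments in all metric spaces. With $O(n)$ reassignments for $n$ clients the ratio is $\Omega(\alpha(n))$, where $\alpha$ is the inverse of Ackermann's function. The bound holds for randomized algorithms and fractional assignments. It holds even if the arrival order is $\sigma$-smooth for a fixed $\sigma>1$, meaning that no client is ever more than $\sigma$ times as likely to come next as in a uniformly random order. For such orders the bound is tight, when $n$ is known and the expected cost at each time is compared with the optimum for all $n$ clients: $5n$ reassignments give ratio $O(\alpha(n))$. No matching upper bound is proved for arbitrary orders.

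**Key words.** assignment problem, matching, online algorithms, recourse, augmenting paths, Ackermann's function

## 1. Introduction

Gabow and Tarjan [GT] showed that the augmenting paths in one scale of their assignment algorithm have total length $O(n\log n)$. Each halving of the number of free vertices contributes $O(n)$ to this bound. Their running time has since been improved to almost linear [CKL]. But the path length matters in its own right when a matching is built online, since it counts the changes made to the matching. Without costs, $O(n\log^2 n)$ changes suffice for $n$ arrivals [BHR], and $\Omega(n\log n)$ can be necessary [GKKV].

When costs are distances in a metric space, there is an alternative to augmenting. The two ends of the path can be matched directly, at a cost no greater than the length of the path. This moves the logarithm from the number of changes to the cost. The subject of this paper is whether it can be removed from both. Can one maintain a matching within a constant factor of optimum, using a constant number of reassignments per client on average? The corresponding question for Steiner trees has a positive answer [GGK].

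For matching the answer is negative. Table 1 lists the new bounds and some earlier ones. The *recourse* is the amortized number of reassignments per client. The function $\alpha_k$ is the inverse of the $k$th row of Ackermann's function, so that $\alpha_2(n)=\Theta(\log n)$ and $\alpha_3(n)=\Theta(\log^* n)$.

**Table 1.** *Bounds for online metric assignment.*

| Setting | Ratio | Recourse | Source |
|---|---|---|---|
| Any metric, any order | $2n-1$ | $0$ | [KP], [KMV] |
| Any metric, any order | $O(\log^2 n)$, randomized | $0$ | [BBGN] |
| Any metric, any order | $O(\log n)$ | $O(\log n)$ | [GKS] |
| Any metric, random order | $O(\log n)$ | $0$ | [R] |
| Line, any order | $3+\varepsilon$ | $O(\sqrt{\log n})$ | [L1] |
| Lower bound, smooth or arbitrary order | $\Omega(\alpha(n))$ | any constant | Corollary 2.1 |
| Lower bound, smooth or arbitrary order | any fixed integer $\rho$ | $\Omega(\alpha_{32\rho+3}(n))$ | Corollary 2.1 |
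| Any metric, smooth order | $O(k)$ | $2\alpha_k(n)+3$ | Theorem 3.1 |
| Any metric, smooth order | $O(\alpha(n))$ | $5$ | Theorem 3.1 |

*The parameters $\varepsilon$ and $\sigma$ are fixed, and the lower bounds need $\sigma>1$. The last two rows assume that $n$ is known and compare expected cost with the final optimum.*

Recourse in this problem was introduced by Gupta, Krishnaswamy and Sandeep [GKS] and by Megow and Nölke [MN]. Both papers obtain a constant ratio on the line with recourse $O(\log n)$. Recent work on the line improves the recourse [L1] or the ratio [L2].

The closest earlier lower bound is also in [GKS]. A deterministic algorithm that moves *each* client $O(1)$ times has ratio $\Omega(\log n)$. That bound does not cover algorithms that move a few clients many times. The lower bounds of [BFT] concern a different model, in which there are no fixed servers and all points arrive online. To our knowledge, constant ratio with constant amortized recourse had not been ruled out in any metric, even for deterministic algorithms.

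Our lower bound uses a grid with the maximum norm. Successively smaller groups of clients force the matching to carry flow along new coordinates. An optimum matching carries all these flows at once, since one diagonal edge moves in every coordinate. An online algorithm must either pay for each new flow separately or replace old edges by diagonal ones. The longer ago an edge's flow was introduced, the more reassignments such a replacement takes.

Several ideas come from earlier work. Peserico and Scquizzato [PS] use shrinking rounds of random clients for a lower bound on the line without recourse. Khan, Mim and Ostrovskii [KMO] show that transportation costs can reproduce the maximum norm. The final induction follows the pattern of lower bounds for set union and range queries [T], [FS], [Y].

The upper bound is included to show that $\alpha(n)$ is the right function. It combines Raghvendra's augmenting rule [R] with rematching in batches, as in [KP], [GKS]. The only new ingredient is the schedule of batches, which is adapted from range query structures [Y], [AS].

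Section 2 proves the lower bound. Section 3 gives the algorithm, and § 4 states what remains open. The rest of this section gives definitions.

An *instance* consists of a metric $d$, a multiset of servers, a multiset of $n$ clients, and a probability distribution on the orders of the clients. There are at least $n$ servers. The algorithm is given the metric, the servers and $n$ in advance, and it learns the location of a client when the client arrives. The order is independent of the algorithm's random choices.

A client that has not yet arrived is *absent*. The instance is *$\sigma$-smooth* if, given any history that leaves $h$ clients absent, each of them comes next with probability at most $\sigma/h$. Uniformly random order is the case $\sigma=1$.

An *edge* $e=us$ joins a client $u$ to a server $s$ and has length $d(e)$. For a set $S$ of edges, $d(S)$ is its total length. After each arrival the algorithm outputs a *plan* $x$. This is a nonnegative function on edges whose sum is one at each arrived client, zero at each absent client, and at most one at each server. Its cost is $\sum_e d(e)x(e)$.

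Passing from $x$ to $x'$ takes $\sum_e (x(e)-x'(e))^+$ *reassignments*, where $a^+=\max\{a,0\}$. An integral plan is a matching, and for matchings this sum is the number of clients that change servers.

Let $\mathrm{OPT}$ be the minimum cost of matching all $n$ clients. An algorithm has *ratio* $\rho$ on an instance if, for every $i$, its expected cost after $i$ arrivals is at most $\rho\,\mathrm{OPT}$. It has *recourse* $\beta$ if it makes at most $\beta n$ reassignments in expectation. The definition in [GKS] compares the cost with the optimum for the first $i$ clients. That requirement is stronger, so our lower bound applies to it as well.

Logarithms are to base two, and $f^{(m)}$ is the $m$th iterate of $f$. Define
$$A_0(x)=x+1,\qquad A_{k+1}(x)=A_k^{(x+1)}(x),$$
$$\alpha_k(n)=\min\{x\ge1 \mid A_k(x)\ge n\},\qquad \alpha(n)=\min\{k\ge1 \mid A_k(1)\ge n\}.$$
The value $A_k(x)$ exceeds $x$ and is nondecreasing in both $k$ and $x$. Also $A_1(x)=2x+1$ and $A_2(x)\ge 2^x$. It follows that
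$$A_{k+1}(x)\ge A_k(A_k(x))\quad(x\ge1),\qquad A_3(x)\ge 2^{2^{2^x}}\ge x^{2x^3}\quad(x\ge3).\tag{1}$$

## 2. The lower bound

Section 2.1 constructs a random family of instances. Section 2.2 shows that on these instances every algorithm must hold many short edges that were created recently. Section 2.3 derives the bound.

Throughout § 2, $\rho$ and $\beta$ are positive integers and $\sigma>1$. Set
$$K=\lceil \sigma/(\sigma-1)\rceil,\qquad D=256\rho^2,\qquad Q=16KD,\qquad L_j=Q^j\quad(j\ge0).$$
The construction has $J$ levels, where $J$ is chosen in § 2.3.

### 2.1. The instances

The space is $\mathbb Z^{JD}$ with the maximum norm. Its coordinates are indexed by pairs $(j,i)$ with $1\le j\le J$ and $1\le i\le D$. Coordinate $(j,i)$ has *level* $j$.

A *word* assigns to each coordinate of level $j$ one of the $2L_j+2$ symbols
$$-L_j,\ \dots,\ -1,\ 0,\ 1,\ \dots,\ L_j,\ \ast .$$
Each word names one server and one client. Thus
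$$n=\prod_{j=1}^J(2L_j+2)^D .$$

Choose independent uniformly random signs $\xi_{j,i}\in\{-1,1\}$. The server of a word is at the point obtained by replacing every $\ast$ with $0$. The client is at the point obtained by replacing a $\ast$ in coordinate $(j,i)$ with $\xi_{j,i}L_j$. The servers do not depend on the signs.

The *rank* of a client is the highest level at which its word has a $\ast$, or zero if there is none. Let $b_t$ be the number of clients of rank greater than $t$. Then $b_0>b_1>\dots>b_J=0$, and
$$Kb_t\le K\sum_{j>t}\frac{nD}{2L_j}\le\frac{KDn}{L_{t+1}}=\frac{n}{16L_t}.\tag{2}$$

Clients arrive in *phases* $0,1,\dots,J$. In phase $t$ the next client is chosen uniformly from the absent clients of rank at most $t$. The phase ends when exactly $Kb_t$ clients are absent. Thus the phases end at fixed times, and the order of the words is independent of the signs.

**Lemma 2.1.** *For every choice of signs, the instance is well defined and $\sigma$-smooth, and $\mathrm{OPT}\le n$.*

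*Proof.* Suppose $h>Kb_t$ clients are absent during phase $t$. No client of rank greater than $t$ has arrived. So the next client is chosen uniformly from a set of size
$$h-b_t\ge h(1-1/K)\ge h/\sigma>0 .$$
This gives the first two assertions.

Now consider one coordinate of level $j$. On the server side its symbols occupy the positions $-L_j,\dots,L_j$, with $0$ occupied twice. On the client side they occupy the same positions, with one endpoint occupied twice. Pairing the two lists in sorted order gives a bijection of symbols that changes each position by at most one.

Apply these bijections in all coordinates simultaneously. The result is a bijection of words, that is, a perfect matching. Each of its edges has length at most one in the maximum norm. □

### 2.2. Short edges of recent origin

For the rest of § 2, assume that some algorithm has ratio $\rho$ and recourse $\beta$ on each of these instances. Expectations are taken over the signs, the order and the algorithm's choices. Let $x_t$ be the plan at the end of phase $t$. By Lemma 2.1,
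$$\mathbf E\sum_e d(e)x_t(e)\le\rho n\qquad(0\le t\le J).\tag{3}$$

**Lemma 2.2.** *For $1\le j\le t\le J$,*
$$\mathbf E\sum_{e:\ d(e)\le L_{j+1}} d(e)\,\bigl(x_t(e)-x_{j-1}(e)\bigr)^+\ \ge\ n/8 .$$

*Proof.* For a point $p$ define
$$f(p)=\frac1D\sum_{i=1}^D\xi_{j,i}\,p_{j,i},$$
and for an edge $e=us$ put $f(e)=f(u)-f(s)$. At every client and server $|f|\le L_j$. For every edge,
$$|f(e)|\le\min\{d(e),\,2L_j\}.\tag{4}$$

In a coordinate of level $j$, each symbol occurs in $n/(2L_j+2)$ words, and the integer symbols sum to zero. Hence $f$ sums to zero over all servers. Over all clients it sums to $nL_j/(2L_j+2)\ge 3n/8$.

At the end of phase $t$ there are $Kb_t$ absent clients, and the unused capacity of the servers also totals $Kb_t$. So (2) gives
$$\sum_e x_t(e)f(e)\ \ge\ 3n/8-2L_jKb_t\ \ge\ n/4 .$$
Use $x_t\le x_{j-1}+(x_t-x_{j-1})^+$ on the edges of length at most $L_{j+1}$, and apply (4). This yields
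$$\frac n4\le \sum_e x_{j-1}(e)|f(e)|\;+\!\!\sum_{d(e)>L_{j+1}}\!\!2L_j\,x_t(e)\;+\!\!\sum_{d(e)\le L_{j+1}}\!\!d(e)\bigl(x_t(e)-x_{j-1}(e)\bigr)^+ .\tag{5}$$
It suffices to show that each of the first two sums has expectation at most $n/16$.

For the first sum, condition on everything except the signs of level $j$. Every client that has arrived by the end of phase $j-1$ has rank less than $j$. So the conditioning determines $x_{j-1}$ and the endpoints of every edge in its support. For such an edge,
$$f(e)=\frac1D\sum_{i=1}^D\xi_{j,i}\,a_i$$
with fixed numbers $a_i$ satisfying $|a_i|\le d(e)$. The conditional second moment of $f(e)$ is at most $d(e)^2/D$. Hence the conditional mean of $|f(e)|$ is at most $d(e)/\sqrt D$. By (3), the first sum has expectation at most $\rho n/\sqrt D=n/16$.

In the second sum, $2L_j\le 2d(e)/Q$. By (3), its expectation is at most $2\rho n/Q\le n/16$. □

We next measure how much of a plan has been created since a given phase. For $0\le s\le t\le J$ define
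$$w(s,t)=\frac1n\,\mathbf E\sum_e d(e)\Bigl(x_t(e)-\min_{s\le q\le t}x_q(e)\Bigr),$$
$$r(s,t)=\frac1n\,\mathbf E\sum_{q=s+1}^{t}\sum_e\bigl(x_{q-1}(e)-x_q(e)\bigr)^+ .$$
By (3), $w(s,t)\le\rho$. The quantity $r$ is nonnegative and additive over consecutive intervals. The net decrease on an edge during a phase is at most the sum of its decreases at individual arrivals, so $r(0,J)\le\beta$.

The next lemma says that costs accumulate during a period with few reassignments.

**Lemma 2.3.** *For $0\le s<s'\le t\le J$,*
$$w(s,t)\ \ge\ w(s',t)+\tfrac18-L_{s+2}\,r(s',t).$$

*Proof.* Fix an edge and omit it from the notation. Let $\mu$ be the minimum of $x_q$ over $s\le q\le t$, and let $\mu'$ be the minimum over $s'\le q\le t$. Since $\mu\le\min\{x_s,\mu'\}$,
$$\mu'-\mu\ \ge\ (\mu'-x_s)^+\ \ge\ (x_{s'}-x_s)^+-(x_{s'}-\mu')\ \ge\ (x_{s'}-x_s)^+-\sum_{q=s'+1}^t(x_{q-1}-x_q)^+ .\tag{6}$$

The difference $w(s,t)-w(s',t)$ equals $\frac1n\mathbf E\sum_e d(e)(\mu'(e)-\mu(e))$. All terms are nonnegative, so we may discard the edges longer than $L_{s+2}$. Apply (6) to the remaining edges.

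The first term on the right of (6) contributes at least $1/8$, by Lemma 2.2 for level $s+1$ and phase $s'$. The second term subtracts at most $L_{s+2}\,r(s',t)$. □

### 2.3. The induction

Define functions $g_k$ on the nonnegative integers by
$$g_0(s)=s+1,\qquad g_{k+1}(s)=g_k^{(m(s))}(s+1),\qquad\text{where } m(s)=16\beta L_{s+2}.$$
These functions do not depend on $J$, and $g_k(s)>s$.

**Lemma 2.4.** *If $g_k(s)\le J$, then $w(s,t)\ge(k+1)/16$ for some $t$ with $s<t\le g_k(s)$.*

*Proof.* We use induction on $k$. For $k=0$, Lemma 2.3 with $s'=t=s+1$ gives $w(s,s+1)\ge1/8$.

Assume the statement for $k$, and let $g_{k+1}(s)\le J$. Put $s_0=s+1$ and $s_{i+1}=g_k(s_i)$, so that $s_{m(s)}=g_{k+1}(s)$. The $m(s)$ numbers $r(s_i,s_{i+1})$ sum to at most $\beta$. So some $i<m(s)$ has
$$r(s_i,s_{i+1})\le\frac{1}{16L_{s+2}} .$$
By induction there is a $t$ with $s_i<t\le s_{i+1}$ and $w(s_i,t)\ge(k+1)/16$. Lemma 2.3 with $s'=s_i$ gives
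$$w(s,t)\ge\frac{k+1}{16}+\frac18-\frac1{16}=\frac{k+2}{16}.\qquad\square$$

Now set
$$z=\max\{Q,\,16\beta\},\qquad J=g_{16\rho}(z).$$
Lemma 2.4 gives a phase $t$ with $w(z,t)>\rho$, contrary to (3). So the assumed algorithm does not exist. It remains to estimate the size of the instances.

**Lemma 2.5.** *For this choice of $J$, $n\le A_{32\rho+3}(z)$.*

*Proof.* We first show that $g_k(s)\le A_{2k+2}(s)$ for all $s\ge z$. This is clear for $k=0$.

Assume it for $k$. Put $a=2k+2$ and $v=s^{s+3}$. Since $s\ge z$, both $m(s)$ and $s+1$ are at most $v$. By (1), $v\le A_3(s)\le A_{a+1}(s)$. Every argument of $g_k$ in the iteration defining $g_{k+1}(s)$ exceeds $z$, so
$$g_{k+1}(s)\le A_a^{(v+1)}(v)=A_{a+1}(v)\le A_{a+1}(A_{a+1}(s))\le A_{a+2}(s).$$
This completes the induction.

Let $y=A_{32\rho+2}(z)$. Each of $J$, $Q$ and $D$ is at most $y$. Using (1) again,
$$n\le(2Q^J+2)^{DJ}\le y^{2y^3}\le A_3(y)\le A_{32\rho+2}(y)\le A_{32\rho+3}(z).\qquad\square$$

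We have proved the main result.

**Theorem 2.1.** *Let $\rho$ and $\beta$ be positive integers, let $\sigma>1$, and put*
$$z=\max\bigl\{4096\,\lceil\sigma/(\sigma-1)\rceil\,\rho^2,\ 16\beta\bigr\}.$$
*No online algorithm has ratio $\rho$ and recourse $\beta$ on all $\sigma$-smooth instances with at most $A_{32\rho+3}(z)$ clients. This holds for randomized algorithms and fractional plans, and for instances in an integer grid with the maximum norm and equally many clients and servers.* □

An algorithm that meets these guarantees for every fixed order also meets them for every distribution on orders. So the theorem applies to arbitrary orders, say with $\sigma=2$ in the definition of $z$.

**Corollary 2.1.** *Fix $\sigma>1$. Suppose an algorithm has ratio $\rho$ and recourse $\beta$ on all $\sigma$-smooth instances with at most $n$ clients, where $\rho$ and $\beta$ are positive integers that may depend on $n$.*

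(a) *If $\rho$ is constant, then $\beta=\Omega(\alpha_{32\rho+3}(n))$. In particular, $\beta$ is unbounded.*

(b) *If $\beta$ is constant, then $\rho=\Omega(\alpha(n))$.*

*Proof.* Theorem 2.1 gives $n<A_{32\rho+3}(z)$. Thus $z\ge\alpha_{32\rho+3}(n)$, which proves (a).

By (1), $A_{k+1}(x)\ge A_k(2x)$ for $k,x\ge1$. Hence $A_{k+i}(1)\ge A_k(2^i)$, and
$$\alpha(n)\le 32\rho+3+\lceil\log z\rceil .$$
For constant $\beta$ the right side is $O(\rho)$, which proves (b). □

## 3. An algorithm for smooth orders

This section gives a deterministic algorithm with integral plans, for any metric and any $\sigma\ge1$. Section 3.1 selects one new server for each arrival. Section 3.2 decides when to rematch clients among the selected servers.

Let $u_1,\dots,u_n$ be the clients in order of arrival. Let $M^*$ be a fixed minimum-cost matching of all of them.

### 3.1. Selecting the servers

The algorithm keeps a private matching, whose changes do not count as reassignments. Let $M_i$ be this matching after $i$ arrivals. For a path $P$ that augments a matching $M$, define the *net cost-length*
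$$cl(P)=3\,d(P-M)-d(P\cap M).$$
This is Raghvendra's measure [R]. It charges each unmatched edge a multiplicative penalty where [GT] charges an additive one.

When $u_i$ arrives, the algorithm finds an augmenting path $P_i$ from $u_i$ of minimum net cost-length $\Delta_i$. It sets $M_i=M_{i-1}\oplus P_i$, where $\oplus$ denotes symmetric difference. Let $s_i$ be the server at the end of $P_i$. Then $M_i$ matches $u_1,\dots,u_i$ to $s_1,\dots,s_i$ in some order.

The next two lemmas are essentially from [R]. Proofs are included to keep the paper self-contained.

**Lemma 3.1.** *The paths $P_i$ can be found in polynomial time so that $d(M_i)\le3\,\mathrm{OPT}$ for every $i$.*

*Proof.* Keep a dual variable $y(v)$ for each server and each arrived client, subject to these conditions:

- $y(u)+y(s)\le3d(us)$ for every arrived client $u$ and every server $s$;
- $y(u)+y(s)=d(us)$ for every matched edge $us$;
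- $y(s)\le0$ for every server, with equality if $s$ is free.

When $u_i$ arrives, set $y(u_i)=0$ and do a Hungarian search from $u_i$, as in [GT, § 2.1]. An unmatched edge is eligible when the first condition holds with equality. The search raises the duals of the clients in its tree and lowers the duals of their mates by the same amount. It preserves the three conditions and ends with an augmenting path $P_i$ whose unmatched edges are eligible.

Summing the conditions along any augmenting path $P$ from $u_i$ gives $cl(P)\ge y(u_i)$, with equality for $P_i$. So $P_i$ has minimum net cost-length. After augmenting, decrease $y(u)$ by $2d(us)$ for each newly matched edge $us$. This restores the conditions.

The sum of all duals is now $d(M_i)$. Server duals are nonpositive. So this sum is at most the sum of $y(u)+y(s)$ over the edges $us\in M^*$ whose clients have arrived, which is at most $3\,\mathrm{OPT}$. □

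Put $t_j=n-\lfloor n/2^j\rfloor$. *Round* $j$ consists of the arrivals $i$ with $t_{j-1}<i\le t_j$. There are $\lfloor\log n\rfloor+1$ rounds.

**Lemma 3.2.** *In a $\sigma$-smooth instance, the sum of $d(u_is_i)$ over any one round has expectation at most $(3\sigma+6)\,\mathrm{OPT}$.*

*Proof.* Condition on the first $i-1$ arrivals, and let $h=n-i+1$. In $M_{i-1}\oplus M^*$, each of the $h$ absent clients starts a path that ends at a free server and contains no other absent client. These paths are disjoint, so their net cost-lengths sum to at most $3\,\mathrm{OPT}$. Smoothness gives
$$\mathbf E\,\Delta_i\le 3\sigma\,\mathrm{OPT}/h .$$
This plays the role of inequality (3) of [GT].

Round $j$ has at most $\lfloor n/2^j\rfloor+1$ arrivals, and each has $h\ge\lfloor n/2^j\rfloor+1$. So the values $\Delta_i$ in the round have expected sum at most $3\sigma\,\mathrm{OPT}$.

By the triangle inequality and the definition of $cl$,
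$$d(u_is_i)\le d(P_i)=\Delta_i-2\bigl(d(M_i)-d(M_{i-1})\bigr).$$
Sum this over the round. The last terms telescope, and by Lemma 3.1 they contribute at most $6\,\mathrm{OPT}$. □

For $a<j$, *block* $(a,j]$ consists of the clients $u_i$ and the servers $s_i$ with $t_a<i\le t_j$. The following observation goes back to [KP].

**Lemma 3.3.** *Block $(a,j]$ has a perfect matching of cost at most $6\,\mathrm{OPT}$. If $a=0$, the bound is $3\,\mathrm{OPT}$.*

*Proof.* The vertices of degree one in $M_{t_a}\oplus M_{t_j}$ are exactly the vertices of the block. Each maximal path of this graph begins and ends with an edge of $M_{t_j}$, so it joins a client to a server. Match the two ends of every such path. By the triangle inequality the cost is at most $d(M_{t_a})+d(M_{t_j})$. Now apply Lemma 3.1, noting that $M_0$ is empty. □

### 3.2. Scheduling the reassignments

Fix an integer $k\ge1$. Build a rooted tree in depth-first order, numbering the nodes $0,1,2,\dots$ as they are created. The root $0$ has depth zero and has $2\alpha_k(n)$ children. Any other node $a$ of depth less than $k$ has $a+1$ children. Nodes of depth $k$ are leaves. Let $p(j)$ be the parent of node $j$.

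**Lemma 3.4.** *The tree has at least $n$ nodes.*

*Proof.* Let $a\ne0$ have depth $k-i$. We claim that the first number following the subtree of $a$ is at least $A_i(a)$.

For $i=0$ this number is $a+1$. For $i>0$, node $a$ has $a+1$ children, the first of which is numbered $a+1$. By induction the number is at least $A_{i-1}^{(a+1)}(a+1)\ge A_i(a)$.

Put $x=\alpha_k(n)$ and apply the claim to the $2x$ children of the root. Since $A_{k-1}^{(x-1)}(1)\ge x$, the number of nodes is at least
$$A_{k-1}^{(2x)}(1)\ge A_{k-1}^{(x+1)}(x)=A_k(x)\ge n.\qquad\square$$

Only nodes $0,\dots,\lfloor\log n\rfloor$ are used, and only these need to be constructed. Arrival $i$ is handled as follows.

**procedure** *assign*.

*Step* 1. Augment the private matching along $P_i$, obtaining the server $s_i$.

*Step* 2. Add the edge $u_is_i$ to the output matching.

*Step* 3. If $i=t_j$ with $1\le j\le\lfloor\log n\rfloor$, replace the output matching on block $(p(j),j]$ by a minimum-cost perfect matching of that block. □

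Let $0=a_0<a_1<\dots<a_q=j$ be the tree path from the root to $j$. After Step 3 for round $j$, the output is a union of minimum-cost perfect matchings of the blocks
$$(a_0,a_1],\ (a_1,a_2],\ \dots,\ (a_{q-1},a_q].$$
This follows by induction on $j$. In a depth-first numbering, $p(j)$ is either $j-1$ or an ancestor of $j-1$. So Step 3 merges the current round with some number of the most recent blocks, and it leaves the other blocks intact. In particular, the step is well defined.

At any time, therefore, the output consists of at most $k$ blocks and some edges $u_is_i$ of one round. By Lemma 3.3 the blocks cost at most $(6k-3)\,\mathrm{OPT}$. By Lemma 3.2 the other edges have expected cost at most $(3\sigma+6)\,\mathrm{OPT}$.

Step 3 for round $j$ moves at most $n-t_{p(j)}\le n/2^{p(j)}$ clients. Grouping rounds by their parents bounds the total number of reassignments by
$$2\alpha_k(n)\,n+\sum_{a\ge1}\frac{(a+1)\,n}{2^a}=\bigl(2\alpha_k(n)+3\bigr)n .$$
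Finally, $\alpha_k(n)=1$ when $k=\alpha(n)$.

**Theorem 3.1.** *Suppose the number $n$ of clients is known. For every $k\ge1$, a deterministic polynomial-time algorithm maintains a matching using at most $(2\alpha_k(n)+3)n$ reassignments. On a $\sigma$-smooth instance in any metric, its expected cost at each time is at most $6k+3\sigma+3$ times the final optimum. In particular, $5n$ reassignments give ratio $6\alpha(n)+3\sigma+3$.* □

Theorem 3.1 and Corollary 2.1(b) determine the best ratio for smooth orders.

**Theorem 3.2.** *Fix $\sigma>1$ and $\beta\ge5$. Suppose the number of clients is known, and the expected cost at each time is compared with the final optimum. The best ratio achievable with recourse $\beta$ on all $\sigma$-smooth metric instances with at most $n$ clients is $\Theta(\alpha(n))$. This holds for both deterministic and randomized algorithms, and for both integral and fractional plans.* □

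## 4. Concluding remarks

Theorem 2.1 rules out constant ratio with constant amortized recourse in general metrics. For smooth orders the tradeoff is now known up to constant factors in the ratio. Ratio $O(k)$ suffices for recourse $O(\alpha_k(n))$, and for fixed $k$, ratio $k$ requires recourse $\Omega(\alpha_{O(k)}(n))$.

The upper bound is narrower than the lower bound in two respects. It needs a smooth order, and it compares costs with the final optimum. Both restrictions enter in Lemma 3.2. Whether ratio $O(\alpha(n))$ is achievable with constant recourse for arbitrary orders, against the optimum at each time, is left open.

The lower bound allows an arbitrarily small bias in the order, but it does not cover exactly uniform order, where Theorem 3.1 still applies. It also uses grids of unbounded dimension, so it gives no superconstant bound for the line or any other fixed dimension.
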